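\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Matching the Best Diagonal Preconditioning \\ via Covariance Matrix Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we study evolution strategies whose Gaussian search distribution has a diagonal or block-diagonal covariance matrix, as is customary when the number of parameters is large. Known proofs that covariance adaptation helps concern full matrices, which can approach the inverse Hessian. A diagonal matrix cannot, and it has been open how fast diagonal adaptation converges on non-separable functions. We answer this question for an elitist strategy with the usual rank-one update and a random population size of logarithmic mean. Using only comparisons, and with parameters that do not depend on the problem, it minimizes every strictly convex quadratic in $\mathcal{O}(\kappa^*\log(1/\epsilon))$ expected iterations, plus an explicit adaptation time. Here $\kappa^*$ is the ratio between the trace and the smallest eigenvalue of the Hessian under the \emph{best} preconditioner of the allowed shape, which is the value of a semidefinite program (SDP). The strategy never estimates the Hessian and never solves the SDP. The same rate holds asymptotically, from any starting point, on every smooth strongly convex function with continuous Hessian. We also show that no fixed preconditioner of that shape has a better worst-case time scale, and that adaptation can beat the exact inverse of the Hessian's diagonal by a factor proportional to the dimension.
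\end{abstract}

\section{Introduction}

Given a function $f:\R^d\to\R$ whose values can only be compared, an evolution strategy (ES) minimizes $f$ by drawing points from a Gaussian distribution $\mathcal{N}(m,C)$ and moving $m$ and $C$ towards the best of them. The covariance matrix adaptation ES (CMA-ES)~\cite{HO01} and the natural evolution strategies~\cite{W14} are of this kind. They are standard tools for policy search, neuroevolution and hyperparameter tuning.

When $d$ is large, a full matrix $C$ is too expensive to store and to update. One then takes $C$ diagonal~\cite{RH08,SGS11}, or block diagonal~\cite{CG12}. Formally, we fix a partition of $\{1,\dots,d\}$ into blocks of size at most $k$, and we let $\Pi(X)$ be the matrix obtained from $X$ by setting to zero the entries outside the diagonal blocks. The covariance must belong to
\[
\mathcal{S}=\{\,C\succ0 \;|\; C=\Pi(C)\,\}.
\]
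The main case of interest is $k=1$. We will work with the following class of functions.

\begin{assumption}[Stable Hessian] \label{ass1}
The function $f$ is twice continuously differentiable, and there are a matrix $H\succ0$ and a number $\Gamma\ge1$ such that $\Gamma^{-1}H\preceq\nabla^2f(x)\preceq H$ for all $x$.
\end{assumption}

Note that $\Gamma=1$ for every strictly convex quadratic, however ill-conditioned, and that $H$ need not be related to the partition. We denote the minimizer by $x^*$ and normalize $f(x^*)=0$. Since only comparisons are used, our results extend to strictly increasing transformations of $f$.

\subsection{Covariance Matrix Adaptation}

The strategy that we analyze is Alg.~\ref{alg}.
\renewcommand{\thealgorithm}{Block-CMA}
\begin{algorithm}[ht!]
\caption{-- Elitist ES with (Block-)Diagonal Covariance \label{alg}}
\begin{algorithmic}[1]
\REQUIRE Point $m_0\neq x^*$, matrix $C_0\in\mathcal{S}$, target success rate $\gamma$, learning rate $\eta$, population cap $N\ge2$.
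\ENSURE Points $m_1,m_2,\dots$
\medskip
\FOR{$t=0,1,2,\dots$}
\STATE Draw $V$ uniformly in $(0,1)$ and let $n=\min(\lceil 1/V\rceil,N)$.
\STATE Draw $y_1,\dots,y_n$ independently from $\mathcal{N}(0,C_t)$, and let $y$ be the one that minimizes $f(m_t+y_j)$.
\STATE Let $S=1$ if $f(m_t+y)<f(m_t)$, and $S=0$ otherwise.
\STATE $m_{t+1}=m_t+Sy$.
\STATE $C_{t+1}=e^{S-\gamma}\left(C_t+\eta\,\Pi(yy^T)\right)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}
The factor $e^{S-\gamma}$ is the classical success rule for the step size, and the term $\eta\,\Pi(yy^T)$ is the rank-one update of CMA-ES restricted to the blocks; see~\cite{IHR07,RH08}. The one nonstandard ingredient is the random population size. Its role is to produce, with few samples, the logarithmic rank weights that CMA-ES and natural evolution strategies put on their best samples when the population is very large (Lemma~\ref{lemlaw}). Unless stated otherwise, the parameters satisfy
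\begin{equation} \label{params}
0<\gamma\le\frac12,\qquad 0<\eta\le\frac{\gamma}{120\,dk},\qquad N=\lceil\eta^{-2}\rceil .
\end{equation}
For constant $\gamma$, this allows $\eta=\Theta(1/(dk))$, which is the order of the default learning rates for both diagonal and full matrices. An iteration then uses $\E n\le2+\log N=\mathcal{O}(\log 2d)$ evaluations on average, and the memory is $\mathcal{O}(dk)$.

\subsection{Preconditioning}

The covariance acts as a preconditioner. When its shape is fixed and only its scale is adapted, the time an elitist ES needs to gain a constant factor on a quadratic is governed by
\[
\kappa(C)=\frac{\tr(CH)}{\lambda_{\min}(CH)}\;\ge\; d ;
\]
see~\cite{J06,MFSA21} for upper bounds under conditions on the spectrum, and Theorem~\ref{thlow} for a lower bound. The purpose of adaptation is to make this quantity small.

\subsubsection{Full Covariance Matrices}

With a single block, the ideal choice is $C\propto H^{-1}$, and affine invariance reduces every quadratic to the sphere. Even so, Glasmachers and Krause~\cite{GK22} describe the analysis of covariance adaptation as a long-standing open problem. Convergence to the inverse Hessian was proved for a natural gradient variant of CMA-ES~\cite{A12}, and for methods that estimate curvature from function values~\cite{SMG16,GK22}. Gissler~\cite{G24} established linear convergence of a version of CMA-ES on ellipsoidal functions by Markov chain methods. The analysis in~\cite{AAGM22} permits any covariance update, diagonal ones included, but it assumes that the condition number of $C_t$ stays bounded and it does not show that adapting helps.

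\subsubsection{Diagonal Covariance Matrices}

With several blocks, affine invariance is lost and $H^{-1}$ is out of reach. The best preconditioner is then given by a semidefinite program (SDP):
\begin{equation} \label{SDP}
\kappa^*=\kappa^*(H)=\min_{C\in\mathcal{S}}\kappa(C)
=\min_{C\in\mathcal{S}}\;\tr(CH)\quad\text{such that}\quad C\succeq H^{-1}.
\end{equation}
The two forms agree because $\kappa(C)$ does not depend on the scale of $C$. For $k=1$, this is equivalent to the SDP that gives the optimal sampling probabilities for randomized coordinate descent~\cite{GR15}. Its solution depends on all the entries of $H$. In particular, it is not the Jacobi preconditioner $\Pi(H)^{-1}$, which can be worse by a factor of order $d$ (Section~\ref{secex}).

Competing with the best diagonal preconditioner has been studied for methods that have access to gradients, where the benchmark is the usual condition number. Multidimensional backtracking~\cite{KPSH23} comes within a factor $\mathcal{O}(\sqrt d)$ of it, and online scaling~\cite{GCYU25} reaches it asymptotically.

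\subsection{Motivation and Contribution of the Paper}

We are not aware of any earlier result showing that a diagonal covariance learned from comparisons improves the rate of convergence on non-separable functions. This leaves a basic question: \emph{can such a strategy be as fast as if the solution of~\eqref{SDP} had been handed to it?} We show that it can, in three steps.

\begin{enumerate}
\item In Sections~\ref{secsel} and~\ref{secconv}, we prove the following (Theorem~\ref{mainth}, stated here for quadratics):
\begin{quote}
Let $\gamma=10^{-6}$ and $\eta=\gamma/(120dk)$. On every quadratic with Hessian $H\succ0$, Alg.~\ref{alg} reaches $f(m_t)\le\epsilon$ within
\[
\mathcal{O}\left(\kappa^*\log\Big(1+\frac{f(m_0)+\tau_0}{\epsilon}\Big)+d^2k\log(2\chi_0)+\log\Big(1+\frac{f(m_0)}{\tau_0}\Big)\right)
\]
iterations in expectation. Here $\tau_0=\tr(C_0H)$, and $\chi_0$ is the ratio between the extreme eigenvalues of $C_0\Pi(H)$.
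\end{quote}
The hidden constant is universal. The leading term is never worse than the bound $\tr(H)/\lambda_{\min}(H)$ known for isotropic strategies, and $\kappa^*$ does not change when the coordinates are rescaled.

\item In Section~\ref{secgen}, we treat all functions that satisfy Assumption~\ref{ass1}, with parameters that do not depend on $\Gamma$. The strategy converges from any starting point, at an asymptotic rate $\Omega(1/\kappa^*(\nabla^2f(x^*)))$.

\item In Section~\ref{secfixed}, we show that the same strategy with any fixed shape $C$ needs $\Omega(\kappa(C))$ iterations to gain a constant factor in the worst case. This gives quadratics on which adaptation beats the exact Jacobi preconditioner by a factor of order $d$, the largest possible.
\end{enumerate}

Our theorems concern Alg.~\ref{alg}. They do not cover the default implementations of~\cite{RH08,SGS11}, which are non-elitist and use a fixed population size. We have not tried to optimize the constants.

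\section{Analysis of the Selected Sample} \label{secsel}

In this section, we analyze a single iteration under Assumption~\ref{ass1}. We fix the state $(m,C)$ with $m\neq x^*$, which holds almost surely at all times. Expectations are conditional on this state, and $z$ is a standard Gaussian vector in $\R^d$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{L^p}$ for norms of random variables. Let
\[
F(z)=f(m+C^{1/2}z),\qquad b=\nabla F(0),\qquad M=C^{1/2}HC^{1/2},
\]
\[
\ell=f(m),\qquad \tau=\tr(M)=\tr(CH),\qquad \rho=\min(1,\tau/\ell).
\]
We call $\hat z=C^{-1/2}y$ the selected sample, and we let $G(s)=\Prob(F(z)\le s)$. The success probabilities of one sample and of the iteration are $q=G(\ell)$ and $p=\Prob(S=1)$, so that $q\le p$.

The number $\rho$ will turn out to measure the progress made by the iteration. The argument rests on three facts:
\begin{itemize}
\item Unless $\rho$ is at least of order $1/\kappa^*$, selection does not shrink a certain weighted harmonic mean of the variances (Lemma~\ref{lemlow}).
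\item Unless successes are frequent, selection does shrink their geometric mean (Lemma~\ref{lemup}).
\item The success rule makes successes rare on average, and a harmonic mean cannot exceed the corresponding geometric mean. Hence $\rho$ is $\Omega(1/\kappa^*)$ on average (Theorem~\ref{mainth}).
\end{itemize}

\subsection{Description}

Assumption~\ref{ass1} gives $\Gamma^{-1}M\preceq\nabla^2F\preceq M$, and hence the standard inequalities
\begin{gather}
b^Tz+\frac{z^TMz}{2\Gamma}\;\le\;F(z)-\ell\;\le\;b^Tz+\frac{z^TMz}{2}, \label{taylor}\\
z^T\nabla F(z)\;\ge\;F(z)-\ell+\frac{z^TMz}{2\Gamma}, \label{radial}\\
\frac{2}{\Gamma}f(x)\;\le\;\nabla f(x)^TH^{-1}\nabla f(x)\;\le\;2f(x). \label{PL}
\end{gather}
By~\eqref{PL}, $\|b\|^2\le2\ell\,\lambda_{\max}(M)\le2\ell\tau$. Therefore
\begin{equation} \label{tail}
G(\ell/2)\le\Prob(b^Tz\le-\ell/2)\le e^{-\ell/(16\tau)}.
\end{equation}
For a standard Gaussian scalar $\xi$ and any event $E$, the event $E\cap\{|\xi|>\Prob(E)/2\}$ has probability at least $\Prob(E)/2$. Applying this along the eigenvectors of $M$ gives
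\begin{equation} \label{event}
\E\left[z^TMz\,\one_E\right]\ge\Prob(E)^3\,\tau/8 .
\end{equation}

We need two classical results. Below, $\Phi$ and $\varphi$ are the distribution function and the density of $\xi$.

\begin{theorem}[\cite{E83,BL76}] \label{thgauss}
Let $A,B\subset\R^d$ be compact convex sets with nonempty interior.
\begin{enumerate}
\item[(i)] (Ehrhard) For $0\le\alpha\le1$,
\[
\Phi^{-1}\big(\Prob(z\in\alpha A+(1-\alpha)B)\big)\ge\alpha\,\Phi^{-1}\big(\Prob(z\in A)\big)+(1-\alpha)\,\Phi^{-1}\big(\Prob(z\in B)\big).
\]
\item[(ii)] (Brascamp--Lieb) The covariance matrix of $z$ conditioned on $z\in A$ is at most $I$.
\end{enumerate}
\end{theorem}

In polar coordinates around the minimizer of $F$, the radius of the level set $\{F=s\}$ is a $C^2$ function of the direction and of $s>0$, by the implicit function theorem. Hence $G$ is a $C^2$ increasing bijection from $(0,\infty)$ to $(0,1)$, and $U=G(F(z))$ is uniform on $(0,1)$. We define
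\[
\psi=-\log G\qquad\text{and}\qquad w=\psi(F(z))=-\log U .
\]

\begin{lemma} \label{lemlaw}
For every $N\ge2$, the law of $\hat z$ has a density $W$ with respect to the law of $z$, and
\[
\|W\|_{L^2}\le3,\qquad \|W-w\|_{L^2}\le3/\sqrt N .
\]
Under~\eqref{params}, the last bound is at most $3\eta$.
\end{lemma}
\begin{proof}
The best of $j$ samples has density $j(1-U)^{j-1}$. The variable $\lceil1/V\rceil$ equals $j\ge2$ with probability $\frac1{j(j-1)}$, and exceeds $N$ with probability $\frac1N$. Hence
\[
W=\sum_{j=1}^{N-1}\frac{(1-U)^j}{j}+(1-U)^{N-1},\qquad\text{while}\qquad w=\sum_{j\ge1}\frac{(1-U)^j}{j}.
\]
The first claim follows from $0\le W\le w+1$ and $\|w\|_{L^2}=\sqrt2$. Since $\|(1-U)^j\|_{L^2}=(2j+1)^{-1/2}$, we also have
\[
\|W-w\|_{L^2}\le\frac{1}{\sqrt{2N-1}}+\sum_{j\ge N}\frac{1}{j\sqrt{2j+1}}\le\frac1{\sqrt N}+\sqrt{\frac{2}{N-1}}\le\frac{3}{\sqrt N}. \qedhere
\]
\end{proof}

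The logarithmic weight is useful because of the following convexity property.

\begin{lemma} \label{lemconv}
Let $\zeta=\Phi^{-1}\circ G$. The function $\psi$ is decreasing and convex on $(0,\infty)$, and
\[
\psi'(s)^2\le9\,(1+|\zeta(s)|)^2\,\psi''(s)\qquad\text{for all }s>0 .
\]
\end{lemma}
\begin{proof}
Since $F$ is convex, $\{F\le\alpha s+(1-\alpha)s'\}$ contains $\alpha\{F\le s\}+(1-\alpha)\{F\le s'\}$. By Theorem~\ref{thgauss}(i), $\zeta$ is concave. Write $\psi=\omega\circ\zeta$ with $\omega=-\log\Phi$. Then $\omega'=-\varphi/\Phi<0$, and
\[
\frac{\omega''(x)}{\omega'(x)^2}=\frac{\varphi(x)+x\Phi(x)}{\varphi(x)}=\int_0^\infty t\,e^{xt-t^2/2}\,dt\ge\frac{e^{-3/2}}{2(1+|x|)^2}\ge\frac{1}{9(1+|x|)^2},
\]
where we restricted the integral to $t\le1/(1+|x|)$. The result follows from $\psi'=\omega'(\zeta)\zeta'$ and $\psi''=\omega''(\zeta)\zeta'^2+\omega'(\zeta)\zeta''\ge\omega''(\zeta)\zeta'^2$.
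\end{proof}

\subsection{Bounding the Weighted Second Moment from Below}

Let $C^*$ be an optimal solution of the second form of~\eqref{SDP}. We compare $C$ with a mixture of $C^*$ and the Jacobi preconditioner:
\[
C^\circ=C^*+\frac{\kappa^*}{d}\,\Pi(H)^{-1}\in\mathcal{S},\qquad R=C^{-1/2}C^\circ C^{-1/2}.
\]
These matrices appear only in the analysis. Since $\tr(XH)=\tr(X\Pi(H))$ for $X\in\mathcal{S}$, we have
\begin{equation} \label{comp}
C^\circ\succeq H^{-1},\qquad \tr(C^\circ H)=2\kappa^*,\qquad
\tr(R)\ge\frac{\kappa^*}{d}\tr\big((C\Pi(H))^{-1}\big)\ge\frac{\kappa^*d}{\tau}.
\end{equation}
The last step is the Cauchy--Schwarz inequality for the eigenvalues of $C\Pi(H)$, whose sum is $\tau$. Thus the mixture costs a factor two and provides a factor $d$ in the bound on $\tr(R)$.

\begin{lemma} \label{lemlow}
Under Assumption~\ref{ass1} and~\eqref{params},
\[
\frac{\E\,\hat z^TR\hat z}{\tr(R)}\;\ge\;1-300\,\Gamma\,\frac{\kappa^*}{d}\,\rho-5\eta .
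\]
\end{lemma}
\begin{proof}
If $\tau\ge\ell$, the right-hand side is negative, so we assume that $\rho=\tau/\ell$. By the mean value theorem, there is $s_0\in[\ell/4,\ell/2]$ with $G'(s_0)\le4/\ell$. Let $\tilde\psi$ be equal to $\psi$ on $[s_0,\infty)$ and to the tangent of $\psi$ at $s_0$ on $[0,s_0]$. Let $u=\tilde\psi\circ F$.

Along any line, $u$ is bounded, $C^1$ and piecewise $C^2$. Its first derivative grows at most linearly, and its second derivative is bounded below by a constant that does not depend on the line. We may therefore integrate by parts twice along each eigenvector of $R$, which gives
\begin{equation} \label{stein}
\E\left[u(z)\,(z^TRz-\tr R)\right]=\E\left[\tilde\psi''(F)\,\nabla F^TR\,\nabla F+\tilde\psi'(F)\tr(R\,\nabla^2F)\right].
\end{equation}
With $x=m+C^{1/2}z$, Equations~\eqref{PL} and~\eqref{comp} yield
\[
\nabla F^TR\,\nabla F=\nabla f(x)^TC^\circ\nabla f(x)\ge\frac{2F}{\Gamma},\qquad
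0\le\tr(R\,\nabla^2F)=\tr(C^\circ\nabla^2f(x))\le2\kappa^* .
\]
The event $\{F<s_0\}$ contributes at least
\[
-2\kappa^*|\psi'(s_0)|\,G(s_0)=-2\kappa^*G'(s_0)\ge-8\kappa^*/\ell
\]
to the right-hand side of~\eqref{stein}. On the event $\{F>s_0\}$, put $\xi=\zeta(F(z))$. By Lemma~\ref{lemconv}, the integrand is at least
\[
\frac{\ell}{18\Gamma(1+|\xi|)^2}\,\psi'(F)^2-2\kappa^*|\psi'(F)|\;\ge\;-\frac{18\,\Gamma(\kappa^*)^2}{\ell}(1+|\xi|)^2,
\]
where we minimized over the value of $|\psi'(F)|$. The variable $\zeta(F(z))=\Phi^{-1}(U)$ is standard Gaussian, so that $\E(1+|\xi|)^2\le4$. Hence~\eqref{stein} is at least $-80\Gamma(\kappa^*)^2/\ell$. Letting $Q=z^TRz/\tr(R)-1$ and using~\eqref{comp}, we obtain
\[
\E[uQ]\ge-80\,\Gamma\,\frac{\kappa^*}{d}\,\rho .
\]

It remains to replace $u$ by $W$. We have $\|Q\|_{L^2}\le\sqrt2$ and $0\le w-u\le w\,\one_{F<\ell/2}$. By H\"older's inequality and~\eqref{tail},
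\[
|\E[(w-u)Q]|\le\sqrt2\,\|w\|_{L^4}\,G(\ell/2)^{1/4}\le\sqrt2\cdot24^{1/4}\,e^{-\ell/(64\tau)}\le220\,\rho .
\]
By Lemma~\ref{lemlaw}, $|\E[(W-w)Q]|\le5\eta$. Since $\E[WQ]=\E\,\hat z^TR\hat z/\tr(R)-1$ and $\Gamma\kappa^*\ge d$, the three bounds add up to the claim.
\end{proof}

\subsection{Bounding the Total Second Moment from Above}

\begin{lemma} \label{lemup}
Let $c_0=5\cdot10^{-6}$. Under Assumption~\ref{ass1} and~\eqref{params},
\[
\E\|\hat z\|^2-d-3p\;\le\;-\frac{c_0}{\Gamma}+11\,d\eta .
\]
\end{lemma}
\begin{proof}
We split $w=w_1+w_2$, where $w_1=\max(w-\psi(\ell),0)$ and $w_2=\min(w,\psi(\ell))$.

\emph{The successful samples.} We have $w_1=\int_0^q\one_{U\le s}\,\frac{ds}{s}$. The set $\{U\le s\}$ is a sublevel set of $F$, so it is convex, and its probability is $s$. Let $\mu=\E[z\,|\,U\le s]$. By Jensen's inequality,
\[
e^{\|\mu\|^2}\le\E[e^{\mu^Tz}\,|\,U\le s]\le e^{\|\mu\|^2/2}/s,
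\]
so that $\|\mu\|^2\le2\log(1/s)$. With Theorem~\ref{thgauss}(ii), this gives $\E[\|z\|^2-d\,|\,U\le s]\le2\log(1/s)$. Hence, by Lemma~\ref{lemlaw},
\begin{equation} \label{part1}
\E[w_1(\|z\|^2-d)]\le2\int_0^q\log(1/s)\,ds=2\,\E[w\one_{F<\ell}]\le2p+6\eta .
\end{equation}

\emph{The unsuccessful samples.} The function $w_2$ is bounded and locally Lipschitz in $z$, and its gradient grows at most linearly. Integrating by parts and using~\eqref{radial},
\begin{equation} \label{part2}
\E[w_2(\|z\|^2-d)]=\E\left[\psi'(F)\,z^T\nabla F\,\one_{F>\ell}\right]\le-\frac{1}{2\Gamma}\,\E\left[|\psi'(F)|\,z^TMz\,\one_{F>\ell}\right]\le0 .
\end{equation}
Assume that $q\le1/4$. By~\eqref{taylor} and Markov's inequality,
\[
q\ge\Prob\left(b^Tz\le-\|b\|/4\right)-\Prob\left(z^TMz\ge\|b\|/2\right)\ge0.4-2\tau/\|b\| .
\]
Hence $\|b\|\le14\tau$ and $\E|F-\ell|\le15\tau$, so that $G(\ell+60\tau)\ge3/4$. The event $E=\{q<U\le1/2\}$ has probability at least $1/4$. On this event, $\ell<F<\ell+60\tau$, and the convexity of $\psi$ gives
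\[
|\psi'(F)|\ge\frac{\psi(F)-\psi(\ell+60\tau)}{60\tau}\ge\frac{\log(3/2)}{60\tau}.
\]
By~\eqref{event}, the left-hand side of~\eqref{part2} is then at most $-\log(3/2)/(2\cdot60\cdot512\,\Gamma)\le-c_0/\Gamma$.

If $q>1/4$, then $p>1/4>c_0/\Gamma$. In both cases, therefore, $\E[w_2(\|z\|^2-d)]\le p-c_0/\Gamma$. We conclude by adding~\eqref{part1} and the bound $|\E[(W-w)(\|z\|^2-d)]|\le3\eta\sqrt{2d}$.
\end{proof}

\section{Convergence for Stable Hessians} \label{secconv}

We now combine the two bounds in a drift argument, in the spirit of~\cite{AAG18}. For any function $X$ of the state, we write $X^+$ for its value after one iteration, and $\Delta X=X^+-X$.

\subsection{Bounding the Drift of the Shape and of the Scale}

We measure the shape of $C$ by
\[
D=\log\frac{\tr(C^\circ C^{-1})}{d}-\frac1d\log\det(C^\circ C^{-1}).
\]
Potentials that combine a trace and a determinant are classical for quasi-Newton methods~\cite{BN89}, and $\tr(CH)$ at fixed determinant is used in~\cite{GK22}. The latter is minimized over $\mathcal{S}$ by the Jacobi preconditioner. To see the solution of~\eqref{SDP}, we use the \emph{inverse} of $C$ together with $C^\circ$.

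\begin{lemma} \label{lemshape}
Let $\chi$ be the ratio between the extreme eigenvalues of $C\Pi(H)$. Under Assumption~\ref{ass1} and~\eqref{params}, we have $0\le D\le\log(2\chi)$ and
\[
\frac d\eta\,\E\,\Delta D\;\le\;300\,\Gamma\kappa^*\rho+\left(\E\|\hat z\|^2-d\right)+36\,dk\eta .
\]
\end{lemma}
\begin{proof}
The arithmetic-geometric mean inequality gives $D\ge0$. The upper bound on $D$ follows from
\[
\tr(C^\circ C^{-1})\le\frac{\tr(C^\circ\Pi(H))}{\lambda_{\min}(C\Pi(H))}=\frac{2\kappa^*}{\lambda_{\min}(C\Pi(H))},
\qquad
\det(C^\circ C^{-1})^{1/d}\ge\frac{\kappa^*/d}{\lambda_{\max}(C\Pi(H))}.
\]
Let $Z=\Pi(\hat z\hat z^T)\succeq0$. Since $C^{1/2}$ is block diagonal, $C^+=e^{S-\gamma}C^{1/2}(I+\eta Z)C^{1/2}$. The scalar factor does not affect $D$, so that
\begin{equation} \label{deltaD}
\Delta D=\log\frac{\tr\left(R(I+\eta Z)^{-1}\right)}{\tr(R)}+\frac1d\log\det(I+\eta Z).
\end{equation}
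Because $R$ is block diagonal as well, $\tr(RZ)=\hat z^TR\hat z$. Using $(I+\eta Z)^{-1}\preceq I-\eta Z+\eta^2Z^2$ and $\log(1+x)\le x$, we get
\[
\Delta D\le-\eta\,\frac{\hat z^TR\hat z}{\tr(R)}+\eta^2\,\frac{\tr(RZ^2)}{\tr(R)}+\frac\eta d\,\|\hat z\|^2 .
\]
Now $\tr(RZ^2)=\sum_B\|\hat z_B\|^2\,\hat z_B^TR_{BB}\hat z_B$, where $B$ runs over the blocks. Expanding in an eigenbasis of $R_{BB}$, and using $\|W\|_{L^2}\le3$ and $\|z_i^2z_j^2\|_{L^2}\le\sqrt{105}$, we find $\E\tr(RZ^2)\le31k\tr(R)$. Lemma~\ref{lemlow} completes the proof.
\end{proof}

The next lemma shows that $\tau$ is a lower bound on the progress, up to a constant. If successes are frequent, then $f$ decreases by a multiple of $\tau$. If they are rare, then $\tau$ itself decreases.

\begin{lemma} \label{lemdesc}
Let $f$ satisfy Assumption~\ref{ass1}, and let $0<\gamma\le1/2$, $0\le\eta\le\gamma/120$ and $N\ge2$. There is $\theta\in(0,1]$, depending only on $\gamma$ and $\Gamma$, such that $J=\ell+\theta\tau$ satisfies
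\[
\E\,\Delta J\le-\frac{\gamma\theta}{4}\,\tau .
\]
In particular, along a run, $\sum_{t\ge0}\E\,\tau_t\le4J_0/(\gamma\theta)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app1}.
\end{proof}

\subsection{Competing with the Solution of the SDP}

Let $T_\epsilon=\min\{t\;|\;f(m_t)\le\epsilon\}$, and let $\ell_0$, $\tau_0$ and $\chi_0$ be the initial values of $\ell$, $\tau$ and $\chi$.

\begin{theorem} \label{mainth}
Let $f$ satisfy Assumption~\ref{ass1}, and let the parameters satisfy~\eqref{params} with $\gamma\le10^{-6}/\Gamma$. There is a constant $K$, depending only on $\gamma$ and $\Gamma$, such that for all $\epsilon>0$
\[
\E\,T_\epsilon\le K\left(\kappa^*\log\Big(1+\frac{\ell_0+\tau_0}{\epsilon}\Big)+\frac d\eta\log(2\chi_0)+\log\Big(1+\frac{\ell_0}{\tau_0}\Big)\right).
\]
Moreover, almost surely,
\[
\limsup_{t\to\infty}\frac{\log f(m_t)}{t}\le-\frac{1}{K\kappa^*}.
\]
\end{theorem}
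\begin{proof}
Let $L=3600\,\Gamma/(\gamma\theta)$, and define
\[
\Psi=\frac d\eta\,D+3\log\frac{J}{\theta\tau}+L\kappa^*\log\Big(1+\frac J\epsilon\Big).
\]
All three terms are nonnegative. Consider a state with $\ell>\epsilon$.

Since $\tau^+\ge e^{S-\gamma}\tau$, we have $\E\,\Delta\log\tau\ge p-\gamma$. By Lemma~\ref{lemdesc} and Jensen's inequality, $\E\,\Delta\log J\le0$. Hence the second term has drift at most $3\gamma-3p$.

Since $J+\epsilon\le3\max(\ell,\tau)$, Lemma~\ref{lemdesc} shows that the third term has drift at most
\[
-L\kappa^*\,\frac{\gamma\theta\tau}{4(J+\epsilon)}\le-L\kappa^*\,\frac{\gamma\theta}{12}\,\rho=-300\,\Gamma\kappa^*\rho .
\]
This cancels the first term in Lemma~\ref{lemshape}, and we are left with
\begin{equation} \label{drift}
\E\,\Delta\Psi\le\left(\E\|\hat z\|^2-d-3p\right)+3\gamma+36\,dk\eta .
\end{equation}
Up to this point, we have not used any relation between $\gamma$ and $\Gamma$. Now $c_0/\Gamma\ge5\gamma$ and $47dk\eta\le\gamma/2$, so that Lemma~\ref{lemup} gives
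\[
\E\,\Delta\Psi\le-\tfrac32\gamma\le-\gamma .
\]
Summing up to time $\min(t,T_\epsilon)$ and letting $t\to\infty$ yields $\E\,T_\epsilon\le\Psi_0/\gamma$. The first claim follows from $D\le\log(2\chi)$, $J\le\ell+\tau$ and $\log(1+x/\theta)\le\theta^{-1}\log(1+x)$.

For the second claim, replace $\log(1+J/\epsilon)$ by $\log J$ in $\Psi$. The same computation shows that the drift is at most $-\gamma$ in every state. Let us check that the increments have uniformly bounded second moments. By~\eqref{deltaD}, $|\Delta D|\le\eta\|\hat z\|^2$. Both $\Delta\log\tau$ and $\Delta\log J$ are at most $1+\eta\|\hat z\|^2$, and $\Delta\log\tau\ge-\gamma$. Finally, $\Delta\log J\ge-1$ unless $\ell^+<\ell/2$. By Lemma~\ref{lemlaw} and~\eqref{tail}, this event has probability at most $3e^{-\ell/(32\tau)}$, and on it
\[
\Delta\log J\ge-1-\log\Big(1+\frac{\ell}{\theta\tau}\Big).
\]
Its contribution to the second moment is thus bounded uniformly in $\ell/\tau$. The strong law of large numbers for martingales now gives $\limsup_t\Psi_t/t\le-\gamma$ almost surely. Since $\Psi_t\ge L\kappa^*\log f(m_t)$, the proof is complete.
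\end{proof}

By Wald's identity, the expected number of sampled points is at most $(2+\log N)\,\E\,T_\epsilon$. Two features of the result deserve comment:
\begin{itemize}
\item The parameters depend on $d$, $k$ and $\Gamma$, but not on $H$ or $\kappa^*$.
\item We do not claim that $C_t$ converges to $C^*$, or that $\kappa(C_t)$ is small at any given time. The proof only shows that the covariances are good enough along the trajectory, on average.
\end{itemize}

\section{Strongly Convex Functions} \label{secgen}

Theorem~\ref{mainth} requires $\gamma$ to be small compared with $1/\Gamma$. Once the samples are close to the mean, however, only the local variation of the Hessian matters. To exploit this, we couple the run with runs on local models of $f$. A coupling with quadratic models was used in~\cite{G26} to prove local convergence of strategies that adapt the step size.

\begin{theorem} \label{thgen}
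Let the parameters satisfy~\eqref{params} with $\gamma\le10^{-6}/2$. There is a constant $K$, depending only on $\gamma$, with the following property. If $f$ satisfies Assumption~\ref{ass1} for some $H$ and $\Gamma$, then, from any initial state, almost surely
\[
\limsup_{t\to\infty}\frac{\log f(m_t)}{t}\le-\frac{1}{K\,\kappa^*(\nabla^2f(x^*))}.
\]
\end{theorem}
\begin{proof}
\emph{Local models.} All the iterates lie in the compact set $\mathcal{K}=\{f\le f(m_0)\}$. For $x\in\mathcal{K}$, let $P_x$ be the second-order Taylor polynomial of $f$ at $x$. Fix a smooth function $h$ that equals one on the unit ball and vanishes outside the ball of radius two, and let
\[
g_x=P_x+h\Big(\frac{\cdot-x}{r}\Big)(f-P_x).
\]
Within distance $2r$ of $x$, the function $f-P_x$, its gradient and its Hessian are $o(r^2)$, $o(r)$ and $o(1)$ as $r\to0$, uniformly in $x\in\mathcal{K}$. We can therefore fix $r>0$ such that
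\[
\tfrac23\nabla^2f(x)\preceq\nabla^2g_x\preceq\tfrac43\nabla^2f(x)\quad\text{on }\R^d,\ \text{for all }x\in\mathcal{K}.
\]
Thus $g_x$ satisfies Assumption~\ref{ass1} with $\Gamma=2$, and it equals $f$ within distance $r$ of $x$.

\emph{Global convergence.} From a state $(m,C)$, perform one iteration on $f$ and one on $g_m$ with the same samples. They give the same $\hat z$ and $S$, unless some $y_j$ is longer than $r$. This has probability at most $N\tr(C)/r^2$. In both iterations, $\|\hat z\|^2-3S$ is bounded in $L^2$ uniformly in the state. Lemma~\ref{lemup} applied to $g_m$, together with the Cauchy--Schwarz inequality, shows that the iteration on $f$ satisfies
\[
\E\|\hat z\|^2-d-3p\;\le\;-\frac{c_0}{2}+11\,d\eta+A\sqrt\tau\;\le\;-5\gamma+11\,d\eta+\frac\gamma2+\frac{A^2}{2\gamma}\,\tau,
\]
for some $A$ that does not depend on the state. We substitute this in~\eqref{drift}, which holds for $f$ with its own $H$ and $\Gamma$, and obtain $\E\,\Delta\Psi\le-\gamma+A^2\tau/(2\gamma)$ as long as $\ell>\epsilon$. By Lemma~\ref{lemdesc}, the nonnegative potential $\Psi+2A^2J/(\gamma^2\theta)$ then has drift at most $-\gamma$. Hence $\E\,T_\epsilon<\infty$ for every $\epsilon>0$. Since $f(m_t)$ is nonincreasing, $m_t\to x^*$ almost surely.

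\emph{Rate.} By Lemma~\ref{lemdesc}, $\sum_t\E\tr(C_t)<\infty$. By the Borel--Cantelli lemma, only finitely many samples $y_j$ are longer than $r/2$. Hence, almost surely, all the points compared from some time on are within distance $r$ of $x^*$. For each integer $t_0$, consider the run on $g_{x^*}$ that starts from $(m_{t_0},C_{t_0})$ and uses the same random numbers as the run on $f$. Almost surely, the run on $f$ eventually coincides with one of these countably many runs, and each of them satisfies the second claim of Theorem~\ref{mainth} with $\Gamma=2$. This proves the theorem, because $\kappa^*(\frac43\nabla^2f(x^*))=\kappa^*(\nabla^2f(x^*))$.
\end{proof}

\section{Comparison with Fixed Preconditionings} \label{secfixed}

In this section, we compare Alg.~\ref{alg} with its non-adaptive version. The latter has $\eta=0$, so that it adjusts the scale of $C_0$ and keeps its shape.

\subsection{Lower Bound for a Fixed Shape}

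\begin{theorem} \label{thlow}
Let $f(x)=\frac12x^THx$ with $H\succ0$, and let $0<\gamma\le1/2$, $\eta=0$ and $N\ge2$. For every $C_0\in\mathcal{S}$ with $\tr(C_0H)\le1$, there is $m_0$ with $f(m_0)=1/2$ such that
\[
\Prob\big(f(m_t)\le1/8\big)\le1/2\qquad\text{for all }t\le c\,\kappa(C_0),
\]
where $c>0$ depends only on $\gamma$.
\end{theorem}
\begin{proof}
Let $v$ be a unit eigenvector for the smallest eigenvalue of $H^{1/2}C_0H^{1/2}$. Take $m_0=H^{-1/2}v$, and let $a_t=v^TH^{1/2}m_t$. Then $a_0=1$ and $f(m_t)\ge a_t^2/2$. Each $C_t$ is a multiple of $C_0$, so that $\|C_t^{1/2}H^{1/2}v\|^2=\tau_t/\kappa(C_0)$. By Lemma~\ref{lemlaw}, the conditional expectation of $|a_{t+1}-a_t|$ is at most $3\sqrt{\tau_t/\kappa(C_0)}$. By Lemma~\ref{lemdesc} with $\Gamma=1$, $\sum_t\E\,\tau_t\le6/(\gamma\theta)$. The Cauchy--Schwarz inequality gives
\[
\E|a_t-1|\le3\sqrt{\frac{6t}{\gamma\theta\,\kappa(C_0)}} .
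\]
Since $f(m_t)\le1/8$ implies $|a_t-1|\ge1/2$, Markov's inequality proves the claim with $c=\gamma\theta/864$.
\end{proof}

Every fixed shape in $\mathcal{S}$ therefore needs $\Omega(\kappa^*)$ iterations to gain a constant factor in the worst case. By Theorem~\ref{mainth}, the adaptive strategy needs $\mathcal{O}(\kappa^*)$ iterations per constant factor, once its adaptation time has been paid.

\subsection{Two Coupled Coordinates} \label{secex}

Let $k=1$, $d\ge3$, $0<\delta<1$, and
\[
H=\begin{pmatrix}1&1-\delta&0\\1-\delta&1&0\\0&0&I_{d-2}\end{pmatrix}.
\]
The curvature is the same along all coordinate axes, so the Jacobi preconditioner is the identity, and $\kappa(I)=d/\delta$. On the other hand, the matrix $\Diag(1/\delta,1/\delta,1,\dots,1)$ is feasible for~\eqref{SDP}, so that $\kappa^*\le2/\delta+d$.

Take $\delta=d^{-2}$, $C_0=I/d$, $\gamma=10^{-6}$, and the point $m_0$ of Theorem~\ref{thlow}. With the shape fixed at the exact Jacobi preconditioner, reaching $f(m_t)\le1/8$ takes $\Omega(d^3)$ iterations in expectation. With $\eta=\gamma/(120d)$, we have $\chi_0=1$, and Theorem~\ref{mainth} gives
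\[
\E\,T_\epsilon=\mathcal{O}\left(d^2\log(1/\epsilon)\right)\qquad\text{for all }\epsilon\le1/8 .
\]
Diagonal adaptation thus does more than equalize the curvatures along the axes. The gap of order $d$ is the largest possible: for any $H$, we have $\lambda_{\max}(C^*\Pi(H))\le\tr(C^*H)=\kappa^*$, so that $\kappa^*\Pi(H)^{-1}\succeq C^*\succeq H^{-1}$ and $\kappa(\Pi(H)^{-1})\le d\kappa^*$.

\section{Conclusion and Further Research}

We have shown that a comparison-based evolution strategy with a diagonal or block-diagonal covariance converges at the rate associated with the best preconditioner of that shape. The loss is a constant factor in iterations and a logarithmic factor in evaluations. The proof replaces affine invariance by a comparison with the solution of an SDP.

Several questions remain:
\begin{itemize}
\item Treat small fixed populations and evolution paths. The rank weights of a fixed population are bounded, so they cannot be a convex function of the normal score, and the proof of Lemma~\ref{lemconv} does not apply.
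\item Reduce the adaptation time $\mathcal{O}(d^2k\log(2\chi_0))$, which dominates at moderate accuracy when $\kappa^*$ is much smaller than $d^2k$.
\item Analyze low-rank and Kronecker-structured covariances. Lemma~\ref{lemshape} uses the identity $\tr(R\,\Pi(\hat z\hat z^T))=\hat z^TR\hat z$, which has no direct analogue for these families.
\end{itemize}

\appendix

\section{Proof for Lemma~\ref{lemdesc}} \label{app1}

We have $\tau^+=e^{S-\gamma}\left(\tau+\eta\,\hat z^T\Pi(M)\hat z\right)$, and Lemma~\ref{lemlaw} gives $\E\,\hat z^T\Pi(M)\hat z\le3\sqrt3\,\tau$. Hence
\begin{equation} \label{tauplus}
\E\,\tau^+\le\left(1-\frac\gamma2+2p+15\eta\right)\tau\le\left(1-\frac{3\gamma}{8}+2p\right)\tau .
\end{equation}
Since $\ell^+\le\ell$, the claim holds for every $\theta$ when $p\le\gamma/16$. Assume from now on that $p>\gamma/16$. By Lemma~\ref{lemlaw}, $p\le3\sqrt q$, so that $q\ge q_0:=(\gamma/48)^2$.

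By~\eqref{taylor}, every $z$ with $F(z)<\ell$ satisfies $z^TMz\le2\Gamma|b^Tz|$. Taking expectations over this event and using~\eqref{event}, we get
\[
\|b\|\ge\beta\tau,\qquad\text{where }\beta=\frac{q_0^3}{16\Gamma}.
\]
Let $v=b/\|b\|$ and $\nu=q_0\beta^2/16$. For $0<a\le1$, we bound the probability of the set
\[
E_a=\{z\;|\;\ell-a\tau\le F(z)<\ell\}
\]
by looking at the lines parallel to $v$. On each of them, the conditional density of $z$ is less than one. There are two cases.

\emph{Case $v^TMv\ge\nu\tau$.} Along each line, the second derivative of $F$ is at least $\nu\tau/\Gamma$. On either side of the minimum of $F$ on the line, $E_a$ is thus an interval of length at most $\sqrt{2a\Gamma/\nu}$. Hence $\Prob(E_a)\le2\sqrt{2a\Gamma/\nu}$.

\emph{Case $v^TMv<\nu\tau$.} We can write $\nabla F(z)=b+\bar Mz$, where $\bar M$ is an average of Hessians of $F$, so that $0\preceq\bar M\preceq M$. With probability at least $1-q_0/4$, we have $z^TMz\le4\tau/q_0$, and then
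\[
v^T\nabla F(z)\ge\|b\|-\sqrt{(v^TMv)(z^TMz)}\ge\beta\tau/2 .
\]
By convexity, the points of a line at which $v^T\nabla F\ge\beta\tau/2$ form an interval, and this interval meets $E_a$ in a set of length at most $2a/\beta$. Hence $\Prob(E_a)\le q_0/4+2a/\beta$.

We now choose $a\in(0,1]$, depending only on $\gamma$ and $\Gamma$, such that both bounds are at most $q_0/2$. The first sample then satisfies $F<\ell-a\tau$ with probability at least $q_0/2$, and the selected sample is at least as good. Therefore $\E\,\ell^+\le\ell-aq_0\tau/2$. With $\theta=aq_0/4$, Equation~\eqref{tauplus} gives
\[
\E\,\Delta J\le-2\theta\tau+\theta\left(2-\frac{3\gamma}{8}\right)\tau\le-\frac{\gamma\theta}{4}\,\tau .
\]
The bound on $\sum_t\E\,\tau_t$ follows by summing over $t$, since $J\ge0$. \qed

\end{document}
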